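# Regular Extensions of Valuation Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Division can be added to every separative valuation algebra, at the price that quotients may lack some of their marginals. In a regular algebra both operations are total. This paper asks whether the price can be avoided by embedding a separative algebra into a regular one, with arbitrary new elements standing for the missing marginals. For Gaussian potentials, and for normalized belief functions on finite frames with at least two values, this is possible exactly when there are at most two variables. With three or more variables, every homomorphism into a regular algebra identifies all Gaussian potentials of the same domain. Of a belief function whose domain omits some variable, it retains at most the domain and the maximal focal sets. Gaussian potentials with a diagonally dominant concentration matrix do embed, for any number of variables, and from three variables on, every strictly larger algebra of Gaussian potentials collapses. For cancellative algebras on two variables, we give a necessary and sufficient condition for an embedding into an algebra with one group per domain. Finally, for two or more variables, no finite set of first-order axioms characterizes the valuation algebras that have a regular extension.

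**Contents**

1. Introduction
2. Valuation Algebras with Division
3. Gaussian Potentials
4. Belief Functions
5. Conditions for Embeddability
6. Conclusion

## 1 Introduction

The axioms of (Shenoy & Shafer, 1990) explain local computation in terms of two operations, combination and marginalization. The architectures of (Lauritzen & Spiegelhalter, 1988) and (Jensen *et al.*, 1990) also divide. An algebraic account of this third operation was begun in (Lauritzen & Jensen, 1997) and developed in (Kohlas, 2003), where two classes of valuation algebras are distinguished. A *regular* algebra, such as that of discrete probability potentials, contains its inverses. A *separative* algebra, such as that of Gaussian potentials or belief functions, acquires them by passing to a semigroup of quotients, on which marginalization is only partially defined.

This distinction runs through (Pouly *et al.*, 2011), which is our starting point. There, a missing identity element is adjoined to an arbitrary valuation algebra, and missing inverses are adjoined to a separative one. The missing marginals are not adjoined. Accordingly, the architectures with division hold unconditionally for regular algebras, whereas for factorizations into quotients the existence of the messages is a hypothesis. It is natural to ask for the remaining step:

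> Can the missing marginals be adjoined too? That is, can a separative valuation algebra be embedded into a regular one?

For commutative semigroups, separativity is exactly the condition for an embedding into a union of groups (Hewitt & Zuckerman, 1956). For valuation algebras, the closest work known to us is (Kohlas, 2016). It points out that the axioms for a removal operator in (Shenoy, 1994; Jiroušek & Shenoy, 2014) do not cover Gaussian densities and belief functions, and treats these examples with partial marginalization. This shows that the obvious algebra of quotients is inadequate. It leaves open whether a larger algebra would do, for instance one containing formal symbols for divergent integrals. We have not found this question in the literature.

The basic obstruction is already visible for unnormalized densities. For $\theta>0$, the function $\exp(-\pi(x-\theta y)^2)$ is a quotient of Gaussian densities up to a constant. The combination axiom forces its two one-variable marginals to be the constant functions $1$ and $1/\theta$. Transitivity then forces
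$$\int 1\,dy=\frac1\theta\int 1\,dx\qquad\text{for all }\theta>0,$$
whatever the two integrals are taken to mean. If they can be cancelled, all positive constants are equal. That cancelling divergent integrals is dangerous is familiar from the marginalization paradoxes of (Dawid *et al.*, 1973). We show that an algebraic form of this obstruction survives normalization, that it occurs for belief functions on finite frames, and that it destroys far more than constants.

Section 2 fixes the framework. All negative results on particular algebras are proved in a strong form. They apply to every homomorphism into a *separative* algebra in which the images have inverses.

Section 3 treats Gaussian potentials. Those with a diagonally dominant concentration matrix have a regular extension for any number of variables. With at least three variables, adding any further Gaussian potential makes every such homomorphism constant on each domain (Theorem 1).

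Section 4 treats belief functions on finite frames with at least two values. A regular extension exists exactly up to one variable in the unnormalized case, and up to two in the normalized case. With at least three variables, only the maximal focal sets survive on the domains that omit a variable (Theorem 2).

Section 5 turns to abstract algebras. For cancellative algebras on two variables, we characterize embeddability into an algebra of groups by an independence law and a condition on cycles (Theorem 3). It follows that the algebra of all Gaussian potentials has a regular extension exactly up to two variables. We then show that the existence of a regular extension cannot be expressed by finitely many axioms (Theorem 4). These two theorems are modelled on the results of (Mal'cev, 1939; 1940) on embedding noncommutative semigroups into groups. Here the semigroups are commutative, and the obstruction comes from marginalization.

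## 2 Valuation Algebras with Division

### 2.1 Axioms

Let $r$ be a finite set of variables. A *valuation algebra* over $r$ is a set $\Phi$ with a labeling $d(\phi)\subseteq r$, a combination $\otimes$ and marginals $\phi^{\downarrow t}$ for $t\subseteq d(\phi)$. We use the axioms of (Pouly *et al.*, 2011).

- (A1) Combination is associative and commutative.
- (A2) $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.
- (A3) $d(\phi^{\downarrow t})=t$.
- (A4) $(\phi^{\downarrow t})^{\downarrow u}=\phi^{\downarrow u}$ for $u\subseteq t\subseteq d(\phi)$.
- (A5) $(\phi\otimes\psi)^{\downarrow z}=\phi\otimes\psi^{\downarrow z\cap d(\psi)}$ for $d(\phi)\subseteq z\subseteq d(\phi)\cup d(\psi)$.
- (A6) $\phi^{\downarrow d(\phi)}=\phi$.

The valuations with domain $s$ form the semigroup $\Phi_s$. We write $X$ and $XY$ for the domains $\{X\}$ and $\{X,Y\}$. Homomorphisms preserve domains, combination and marginals. The following lemma shortens several verifications.

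**Lemma 1** *Let $|r|\le2$ and assume (A1), (A2), (A3) and (A6). Then (A5) follows from its two special cases:*

1. *$(\phi\otimes\psi)^{\downarrow z}=\phi\otimes\psi^{\downarrow z}$ if $d(\phi)\subseteq z\subseteq d(\psi)$;*
2. *$(\phi\otimes\psi)^{\downarrow d(\phi)}=\phi\otimes\psi^{\downarrow\emptyset}$ if $d(\phi)$ and $d(\psi)$ are different singletons.*

*Proof.* If $z=d(\phi)\cup d(\psi)$, use (A6). If $z\subseteq d(\psi)$, use the first case. Otherwise one variable lies in $z-d(\psi)\subseteq d(\phi)$ and the other in $d(\psi)-z$, which is the second case. □

### 2.2 Regular Extensions

A valuation algebra $R$ is *separative* if it has a domain-preserving congruence with cancellative classes such that $\rho\otimes\rho^{\downarrow t}\equiv\rho$ for all $\rho$ and $t\subseteq d(\rho)$. It is *regular* if, for all such $\rho$ and $t$, there is a $\chi\in R_t$ with $\rho=\rho^{\downarrow t}\otimes\chi\otimes\rho$.

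We use the following results of (Kohlas, 2003), which are summarized in Section 4 of (Pouly *et al.*, 2011). A separative algebra $R$ is a subsemigroup of a commutative semigroup $R^*$, the disjoint union of the groups of quotients of its congruence classes. Write $\rho^{-1}$ and $\varepsilon(\rho)$ for the inverse and the identity in the group containing $\rho$. For $\rho,\sigma\in R$,
$$\varepsilon(\rho\otimes\sigma)=\varepsilon(\rho)\otimes\varepsilon(\sigma),\tag{2.1}$$
$$\varepsilon(\rho^{\downarrow t})\otimes\rho=\rho,\tag{2.2}$$
$$\varepsilon(\rho)=\varepsilon(\sigma)\ \Longrightarrow\ \varepsilon(\rho^{\downarrow t})=\varepsilon(\sigma^{\downarrow t}).\tag{2.3}$$
A regular algebra is separative, with $R^*=R$. An algebra in which every $R_s$ is a group is regular: take $\chi=(\rho^{\downarrow t})^{-1}$, and note that the combination of two group identities is idempotent and hence again a group identity.

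**Definition 1** *A* regular extension *of $\Phi$ is a regular valuation algebra containing a copy of $\Phi$ as a subalgebra. A homomorphism $\eta:\Phi\to R$ is* inverting *if $R$ is separative and $\eta(\phi)^{-1}\in R$ for all $\phi\in\Phi$.*

Every homomorphism into a regular algebra is inverting. All our obstructions rest on the next observation.

**Lemma 2** *Let $R$ be separative.*

1. *If $\lambda\otimes\rho^{\downarrow u}=\rho^{\downarrow u}$, then $\lambda\otimes\rho=\rho$.*
2. *If $\sigma^{\downarrow s}=\rho^{\downarrow s}$ and $\sigma^{\downarrow t}=\lambda\otimes\rho^{\downarrow t}$, where $d(\lambda)\subseteq s\cap t$, then $\lambda\otimes\rho^{\downarrow s\cap t}=\rho^{\downarrow s\cap t}$ and $\lambda\otimes\rho=\rho$.*

*Proof.* For the first claim, multiply by $(\rho^{\downarrow u})^{-1}\otimes\rho$ in $R^*$ and use (2.2). For the second, marginalize both hypotheses to $s\cap t$ and apply the first claim. □

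### 2.3 Forced Marginals

Call $\Phi$ *cancellative* if every $\Phi_s$ is cancellative. Such an algebra is separative, the congruence being equality of domains.

Assume $\Phi_r\ne\emptyset$, and let $G$ be the group of quotients of $\Phi_r$, written multiplicatively. For $\psi\in\Phi_r$, the map $\phi\mapsto(\phi\otimes\psi)/\psi$ is a semigroup homomorphism $\Phi\to G$ which does not depend on $\psi$. It is injective on each $\Phi_s$, since $\phi\otimes\psi=\phi'\otimes\psi$ implies $\phi\otimes\psi^{\downarrow s}=\phi'\otimes\psi^{\downarrow s}$. We therefore regard $\Phi_s$ as a subset of $G$ and denote by $G_s$ the subgroup it generates. Then $G_t\subseteq G_s$ for $t\subseteq s$.

An inverting homomorphism $\eta$ is *uniform* if $\varepsilon(\eta(\phi))$ has a constant value $\varepsilon_s$ on each $\Phi_s$. By (2.1), this is automatic if $\Phi$ is *archimedean*, meaning that within each $\Phi_s$ every element divides a power of every other element.

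**Lemma 3** *Let $\Phi$ be cancellative with $\Phi_r\neq\emptyset$, and let $\eta:\Phi\to R$ be uniform and inverting. Then $\eta_s(\phi/\psi)=\eta(\phi)\otimes\eta(\psi)^{-1}$, for $\phi,\psi\in\Phi_s$, defines a homomorphism of $G_s$ onto a subgroup of $R_s$. It is injective if $\eta$ is. Moreover:*

1. *$\eta_s(f)\otimes\eta_t(g)=\eta_{s\cup t}(fg)$;*
2. *$\varepsilon(\eta_s(f)^{\downarrow t})=\varepsilon_t$ for $t\subseteq s$;*
3. *$\eta_s(a\phi)^{\downarrow t}=\eta_t(a\phi^{\downarrow t})$ for $t\subseteq s$, $a\in G_t$ and $\phi\in\Phi_s$.*

*Proof.* A homomorphism from $\Phi_s$ into a group extends to its group of quotients, and the extension preserves injectivity. The first item follows by multiplying numerators and denominators. The second is (2.3). For the third, write $\eta_s(a\phi)=\eta_t(a)\otimes\eta(\phi)$ and apply (A5). □

The third item says that the partial marginalization of (Kohlas, 2003) must be respected. The remaining marginals are subject only to the axioms.

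## 3 Gaussian Potentials

### 3.1 Statement of the Result

Let $Q_s$ be the additive group of real polynomials of degree at most two in the variables of $s$, taken modulo constants. The coordinate belonging to a variable $V$ is written $v$. An element of $Q_s$ has the form
$$p(\mathbf x)=\tfrac12\mathbf x^TK\mathbf x-h^T\mathbf x$$
with $K$ symmetric. A Gaussian potential with mean $\mu$ and positive definite concentration matrix $K$ is represented by this polynomial with $h=K\mu$. Combination is then addition, and marginalization is minimization over the eliminated variables.

Row $X$ of $p$ is *dominant* if $K_{XX}\ge\sum_{V\ne X}|K_{XV}|$, and *strictly dominant* if this inequality is strict. Let $W$ be the set of Gaussian potentials all of whose rows are dominant. No condition is imposed on the mean.

**Theorem 1**

1. *For every $r$, the set $W$ is a subalgebra of the Gaussian potentials and has a regular extension.*
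2. *Let $|r|\ge3$, and let $\Psi$ be any subalgebra of the Gaussian potentials which properly contains $W$. Then every inverting homomorphism on $\Psi$ is constant on each $\Psi_s$.*

### 3.2 An Extension under Diagonal Dominance

The idea is to minimize over a cube. Every quadratic polynomial has a minimum there, and dominance keeps the true minimizer of the quadratic part inside the cube. The linear part is treated as an infinitesimal perturbation.

*Proof of Theorem 1, part 1.* Clearly $W$ is closed under addition. Closure under Schur complements is classical (Carlson & Markham, 1979). Indeed, eliminating $X$ gives $K'_{YV}=K_{YV}-K_{YX}K_{XV}/K_{XX}$, and therefore
$$K'_{YY}-\sum_{V\ne X,Y}|K'_{YV}|\ \ge\ K_{YY}-\sum_{V\ne X,Y}|K_{YV}|-|K_{YX}|\sum_{V\neq X}\frac{|K_{XV}|}{K_{XX}}\ \ge\ 0.$$

Let $R_s$ consist of the pairs $(f,g)$ of real functions on $[-1,1]^s$ with $f$ continuous and $g$ bounded. Combination is componentwise addition. Define $(f,g)^{\downarrow t}=(f',g')$ by
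$$f'(\mathbf x)=\min_{\mathbf y}f(\mathbf x,\mathbf y),\qquad g'(\mathbf x)=\inf\{g(\mathbf x,\mathbf y):f(\mathbf x,\mathbf y)=f'(\mathbf x)\}.$$
By compactness, $f'$ is continuous and $g'$ is well defined and bounded.

A pair $(\mathbf y,\mathbf z)$ minimizes $f(\mathbf x,\cdot,\cdot)$ exactly if $\mathbf y$ minimizes $\min_{\mathbf z}f(\mathbf x,\cdot,\mathbf z)$ and $\mathbf z$ minimizes $f(\mathbf x,\mathbf y,\cdot)$. This gives (A4). Adding a pair which does not depend on the eliminated variables leaves the minimizers unchanged, which gives (A5). The other axioms are immediate. Each $R_s$ is a group, so $R$ is regular.

Map $p\in W$ to $(\frac12\mathbf x^TK\mathbf x,\,-h^T\mathbf x)$. This map is injective and preserves combination. By transitivity, it remains to check the elimination of a single variable $X$. The first component has the unique unconstrained minimizer
$$x^*=-\sum_{V\ne X}K_{XV}\,v/K_{XX}.$$
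By dominance, it lies in $[-1,1]$ whenever the other coordinates do. Substituting $x^*$ gives the matrix $K'$ in the first component and the coefficients $h'_V=h_V-h_XK_{XV}/K_{XX}$ in the second. These are the parameters of the Gaussian marginal. □

Every quadratic polynomial has an image in $R$ by the same formula. So the architectures of (Pouly *et al.*, 2011) for regular algebras can be run in $R$ on any decomposition of a potential of $W$ into quadratic summands. The intermediate results need not be quadratic, and we make no claim about their cost.

### 3.3 Collapse beyond Diagonal Dominance

Let $\Psi$ be as in part 2, and let $\eta:\Psi\to R$ be inverting. Denote by $S_s\subseteq W_s$ the set of polynomials in $Q_s$ whose rows are all strictly dominant. It is a nonempty open cone. Hence $\Psi$ is cancellative with groups of quotients $Q_s$. Three lemmas are needed.

**Lemma 4** *The homomorphism $\eta$ is uniform.*

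*Proof.* We may assume $s\neq\emptyset$. For $p\in\Psi_s$ and $q\in S_s$, we have $nq-p\in S_s$ for large integers $n$. By (2.1),
$$\varepsilon(\eta(p))\otimes\varepsilon(\eta(q))=\varepsilon(\eta(q)).$$
Applied to $p,q\in S_s$ in both orders, this shows that $\varepsilon\circ\eta$ has a constant value $\varepsilon_s$ on $S_s$. For general $p$ it gives $\varepsilon(\eta(p))\otimes\varepsilon_s=\varepsilon_s$. On the other hand, $\sum_{V\in s}p^{\downarrow V}$ belongs to $S_s$. So (2.1) and (2.2) give $\varepsilon_s\otimes\varepsilon(\eta(p))=\varepsilon(\eta(p))$. □

Lemma 3 now provides homomorphisms $\eta_s$ on $Q_s$. Their kernels $N_s$ satisfy $N_t\subseteq N_s$ for $t\subseteq s$. We must show that $N_s=Q_s$.

Call $f\in Q_s$ *$V$-admissible* if $f+a\in\Psi_s$ for some $a\in Q_{s-V}$. In this case Lemma 3 gives
$$\eta_s(f)^{\downarrow s-V}=\eta_{s-V}\big(\min_v f\big).\tag{3.1}$$
If row $V$ of $f$ is strictly dominant, we can even achieve $f+a\in S_s$. Take for $a$ a large multiple of the sum of the squares of the other coordinates.

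**Lemma 5** *There are two variables $X,Y$ and a potential $p\in\Psi_{XY}$ with $|K_{XY}|>K_{XX}$.*

*Proof.* Choose a potential $p_0\in\Psi_s$, with matrix $K^0$, whose row $X$ is not dominant. Put $t=s-X$ and fix $Y\in t$. For $V\in t$, choose a sign $\sigma_V$ with $\sigma_VK^0_{XV}=|K^0_{XV}|$. For $M>0$, the polynomial
$$g_M=M\sum_{V\in t-Y}(v-\sigma_V\sigma_Yy)^2+\sum_{V\in t}v^2$$
belongs to $S_t$. Hence $(p_0+g_M)^{\downarrow XY}\in\Psi$.

Replace the eliminated coordinates by $w_V=v-\sigma_V\sigma_Yy$. In the new coordinates, the $w$-block of the matrix of $p_0+g_M$ is $2MI+O(1)$, and all other entries are independent of $M$. The $XX$-entry is $K^0_{XX}$, and the $XY$-entry is $\sigma_Y\sum_{V\in t}|K^0_{XV}|$. Eliminating the $w$-block changes these two entries by $O(1/M)$. So a sufficiently large $M$ will do. □

**Lemma 6** *There is a variable $Z$ with $\mathbb R z^2\subseteq N_Z$.*

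*Proof.* Take $p$ from Lemma 5, and let $Z$ be a third variable. Choose $\kappa$ with $K_{XX}<\kappa<|K_{XY}|$, and put $\theta=-K_{XY}/\kappa$, so that $|\theta|>1$. For $0<\alpha<\kappa-K_{XX}$ and $n=1,2$, consider
$$f_n=\frac{n\kappa}{2}(x-\theta y)^2+\alpha xz\ \in Q_{XYZ}.$$

Row $Y$ of $f_n$ is strictly dominant because $|\theta|>1$. So $f_n$ is $Y$-admissible. Row $X$ of $f_n-np$ has the diagonal entry $n(\kappa-K_{XX})$ and the off-diagonal entries $0$ and $\alpha$. It is therefore strictly dominant. Since $np\in\Psi$, it follows that $f_n$ is also $X$-admissible. The two minima are
$$\min_yf_n=\alpha xz,\qquad\min_xf_n=\alpha\theta yz-\frac{\alpha^2z^2}{2n\kappa}.$$

Put $\rho_n=\eta_{XYZ}(f_n)$ and $\lambda=\eta_Z(-\alpha^2z^2/(4\kappa))$. By (3.1),
$$\rho_1^{\downarrow XZ}=\rho_2^{\downarrow XZ},\qquad\rho_1^{\downarrow YZ}=\lambda\otimes\rho_2^{\downarrow YZ}.$$
Lemma 2 gives $\lambda\otimes\rho_2^{\downarrow Z}=\rho_2^{\downarrow Z}$. Both factors lie in the group of $R^*$ with identity $\varepsilon_Z$, by Lemma 3. Hence $\lambda=\varepsilon_Z$. As $\alpha$ varies, we find an interval of multiples of $z^2$ in the subgroup $N_Z$, and an interval generates $\mathbb R$. □

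*Proof of Theorem 1, part 2.* Let $Z$ be any variable with $\mathbb Rz^2\subseteq N_Z$, and let $Z\notin s$. Take an affine function $\ell=\ell_0+\sum_{V\in s}\ell_Vv$ with $\sum_{V\in s}|\ell_V|<1$. The polynomials $z^2/2-z\ell$ and $z^2-z\ell$ are $Z$-admissible and have the same image under $\eta_{s\cup Z}$. Their minima over $z$ are $-\ell^2/2$ and $-\ell^2/4$. By (3.1), $\ell^2/4\in N_s$.

Choose successively $\ell=\xi v$, $\ell=\xi(v+v')$ and $\ell=\xi(v+1)$, with $\xi$ small. This puts an interval of multiples of each monomial $v^2$, $vv'$ and $v$ into $N_s$. So $N_s=Q_s$ whenever $Z\notin s$.

By Lemma 6, this argument applies to some variable $Z$. Its conclusion shows that it then applies to every other variable as well. Thus $N_s=Q_s$ for all $s\ne r$. Since $|r|\ge3$, every monomial in $Q_r$ omits a variable. Hence also $N_r=Q_r$. □

### 3.4 Densities

If constant factors are retained, two variables already give an obstruction. Let $\mathcal N$ be the algebra of positive multiples of Gaussian densities, with pointwise multiplication and integration. It is cancellative and archimedean, and its quotients are the exponentials of polynomials of degree at most two.

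**Lemma 7** *If $|r|\ge2$, no valuation algebra containing $\mathcal N$ has an injective inverting homomorphism.*

*Proof.* Restrict an inverting homomorphism $\eta$ to $\mathcal N$. For $\theta>0$, the function $f_\theta=\exp(-\pi(x-\theta y)^2)$ belongs to $\mathcal N$ after multiplication by either $\exp(-x^2)$ or $\exp(-y^2)$. By Lemma 3, the marginals of $\eta_{XY}(f_\theta)$ to $Y$ and to $X$ are $\eta_Y(1)$ and $\eta_X(1/\theta)$. Comparing $f_\theta$ with $f_1$, Lemmas 2 and 3 give $\eta_\emptyset(1/\theta)=\eta_\emptyset(1)$. □

## 4 Belief Functions

### 4.1 Statement of the Result

In this section every frame $\Omega_X$ is finite and has at least two elements. Let $\Omega_s$ be the product of the frames in $s$. A *mass function* on $s$ assigns a nonnegative number $m(A)$ to each nonempty subset $A$ of $\Omega_s$. The sets with positive mass are its *focal sets*. The operations are
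$$(m\otimes m')(C)=\sum_{A\bowtie B=C}m(A)m'(B),\qquad m^{\downarrow t}(C)=\sum_{A^{\downarrow t}=C}m(A),$$
where $\bowtie$ is the natural join and $A^{\downarrow t}$ is the projection.

These operations define a valuation algebra $P$, see (Kohlas, 2003). Identifying positive multiples gives the algebra $\bar P$ of *normalized* belief functions with Dempster's rule, in which zero represents total conflict. Mass functions which record a mass on the empty set are discussed at the end of Section 4.2.

We write $\delta_A$ for the unit mass on $A$, and $e_s=\delta_{\Omega_s}$. The *commonality function* $q_m(A)=\sum_{B\supseteq A}m(B)$ determines $m$ by Möbius inversion. It turns combination into multiplication (Shafer, 1976):
$$q_{m\otimes m'}(A)=q_m(A^{\downarrow d(m)})\,q_{m'}(A^{\downarrow d(m')}).\tag{4.1}$$
By linearity, these formulas and the axioms also hold for signed masses, which we use for auxiliary calculations.

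**Theorem 2**

1. *$P$ has a regular extension if $|r|\le1$, and $\bar P$ has one if $|r|\le2$.*
2. *In all other cases, these algebras have no injective inverting homomorphism.*
3. *Let $|r|\ge3$, and let $\eta$ be an inverting homomorphism on $P$ or $\bar P$. If $m$ and $m'$ have the same domain $s\ne r$ and the same maximal focal sets, then $\eta(m)=\eta(m')$.*

The third statement cannot be improved on these domains. The maximal focal sets carry the same information as the support of $q_m$. Equality of supports is a congruence: it respects combination by (4.1), and the support of $q_{m^{\downarrow t}}$ consists of the projections of the sets in the support of $q_m$. In the quotient algebra $m\otimes m^{\downarrow t}=m$ holds, so this quotient is regular.

### 4.2 The Obstruction

Let $\eta:P\to R$ be inverting. This also covers $\bar P$, by composition with the quotient map. Call $m\in P_s$ *nondogmatic* if $m(\Omega_s)>0$. Let $L_s$ be the multiplicative group of positive functions on the nonempty subsets of $\Omega_s$.

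**Lemma 8** *Let $s\ne r$. Then $\varepsilon(\eta(m))=\eta(e_s)$ for every nondogmatic $m\in P_s$. Every element of $L_s$ is a quotient of nondogmatic commonality functions, and $q_m\mapsto\eta(m)$ extends to a group homomorphism $\eta_s$ on $L_s$.*

*Proof.* Choose $X\notin s$ and two values $0,1\in\Omega_X$. Let $\phi$ have positive masses, with sum one, on the sets
$$B_{A,j}=(A\times\Omega_X)\cup(\Omega_s\times\{j\}),\qquad\emptyset\ne A\subseteq\Omega_s,\quad j=0,1.$$
Then $\phi^{\downarrow s}=e_s$. Since $B_{A,0}\cap B_{A,1}=A\times\Omega_X$, every nonempty subset of $\Omega_s$ is focal for $w=(\phi\otimes\phi)^{\downarrow s}$. By (2.1) and (2.3), $\varepsilon(\eta(w))=\eta(e_s)$.

The function $q_w$ is positive and strictly decreasing with respect to inclusion. So, for $f\in L_s$ and large $n$, each Möbius coefficient
$$\sum_{B\supseteq A}(-1)^{|B-A|}f(B)\,q_w(B)^n$$
is dominated by the term $B=A$ and is positive. Thus $fq_w^n$ is a nondogmatic commonality function, and $f$ is a quotient as claimed.

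Taking $f=1/q_m$ shows that a nondogmatic $m$ divides a power of $w$. Hence $\varepsilon(\eta(m))\otimes\eta(e_s)=\eta(e_s)$. The left side equals $\varepsilon(\eta(m))$, because $m\otimes e_s=m$. So $\eta$ maps the nondogmatic mass functions into one group, and it extends to their quotients. □

The role of a divergent integral is now played by a signed mass function with total mass zero.

**Lemma 9** *If $|r|\ge2$, then $\eta$ is not injective. If $|r|\ge3$, then for every variable $Z$ and every nonempty proper subset $A_0$ of $\Omega_Z$,*
$$\eta(e_Z+\xi\delta_{A_0})=\eta(e_Z)\qquad(0<\xi\le1/7).$$

*Proof.* Split each frame into two nonempty blocks, named $0$ and $1$. For the second claim, let $A_0$ be the block $0$ of $\Omega_Z$. Joins and projections of unions of blocks are computed as on binary frames, so we calculate with binary frames.

On two variables $X,Y$, put $\Delta=\{00,11\}$ and $H_j=\{0j,1j\}$. For $0\le c\le1/8$, define the signed mass functions
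$$F_c=(1-c)\delta_\Delta+\frac c2(\delta_{H_0}+\delta_{H_1})-\frac12(\delta_{\{00\}}+\delta_{\{11\}}),\qquad E=\tfrac18\delta_\Delta.$$
With $g_V=e_V-\frac12(\delta_{\{0\}}+\delta_{\{1\}})$, we have
$$F_c^{\downarrow X}=g_X,\qquad F_c^{\downarrow Y}=(1-c)g_Y.\tag{4.2}$$

Let $a=e_X+2\delta_{\{0\}}+2\delta_{\{1\}}$, and let $b$ be the same mass function on $Y$. In $(F_c-E)\otimes a$ and $(F_c-E)\otimes b$, only the coefficients of $\{00\}$ and $\{11\}$ could be negative. They equal $\frac14-c$ in the first product and $\frac14-2c$ in the second. So both products are nonnegative, and hence so are $F_c\otimes a$ and $F_c\otimes b$.

Consider any signed mass function $F$, with $X,Y\in d(F)$, such that $F\otimes a$ and $F\otimes b$ are nonnegative. By Lemma 8, applied to $a$ and $b$, we may put
$$\rho(F)=\eta(a)^{-1}\otimes\eta(F\otimes a)=\eta(b)^{-1}\otimes\eta(F\otimes b).$$
By (A5),
$$\rho(F)^{\downarrow s}=\eta(a)^{-1}\otimes\eta(F^{\downarrow s}\otimes a)\qquad\text{if }X\in s,\tag{4.3}$$
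and the same holds with $b$ if $Y\in s$.

By (4.2) and (4.3), the elements $\rho(F_c)$ and $\rho(F_0)$ have the same marginal to $X$. Their marginals to $Y$ differ by the factor $\eta((1-c)e_\emptyset)$. By Lemma 2, this factor fixes $\rho(F_0)$. Combining with $\eta(a)$ gives
$$\eta((1-c)F_0\otimes a)=\eta(F_0\otimes a),$$
which proves the first claim.

For the second claim, choose $X,Y$ different from $Z$, and put
$$F'_c=(F_c-E)\otimes\delta_{A_0}+E\otimes e_Z,\qquad\lambda=e_Z+\xi\delta_{A_0},\qquad\xi=\frac c{1-c}.$$
The products $F'_c\otimes a$ and $F'_c\otimes b$ are nonnegative. By (4.2), the marginal of $F'_c$ to $XZ$ does not depend on $c$. Since $(1+\xi)(1-c)=1$,
$$\lambda\otimes(F'_c)^{\downarrow YZ}=\big((1+\xi)F_c^{\downarrow Y}-E^{\downarrow Y}\big)\otimes\delta_{A_0}+E^{\downarrow Y}\otimes e_Z=(F'_0)^{\downarrow YZ}.$$
So (4.3) and Lemma 2 show that $\eta(\lambda)$ fixes $\rho(F'_c)$. Combine with $\eta(a)$ and marginalize to $Z$. Then $\eta(\lambda)$ fixes the image of $(F'_c\otimes a)^{\downarrow Z}$, which is nondogmatic because $E\otimes a\neq0$. Lemma 8 allows us to cancel this image, and we obtain $\eta(\lambda)=\eta(e_Z)$. □

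*Proof of Theorem 2, parts 2 and 3.* Let $|r|\ge3$ and $s\ne r$. Choose $Z\notin s$ and $A_0$ as in Lemma 9. For a nonempty set $A\subseteq\Omega_s$, put
$$B=(A\times\Omega_Z)\cup\big(\Omega_s\times(\Omega_Z-A_0)\big),\qquad\phi=\tfrac12e_{s\cup Z}+\tfrac12\delta_B.$$
By Lemma 9, $\phi$ and $\phi\otimes(e_Z+\xi\delta_{A_0})$ have the same image for $0<\xi\le1/7$. So do their marginals to $s$, which are
$$e_s\qquad\text{and}\qquad(1+\xi/2)e_s+(\xi/2)\delta_A.$$

Taking $A=\Omega_s$ shows that the kernel of $\eta_s$ contains an interval of constants, and hence all positive constants. It therefore contains the commonality function of $e_s+\xi\delta_A$ for every $A$ and all small $\xi>0$. The logarithm of this function is $\log(1+\xi)$ times the indicator of the nonempty subsets of $A$. By Möbius inversion these indicators form a basis, as in the canonical decomposition of (Smets, 1995). So the kernel is all of $L_s$.

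If $m$ and $m'$ have the same maximal focal sets, then $q_{m'}=fq_m$ for some $f\in L_s$. By Lemma 8, $m\otimes m_1=m'\otimes m_2$ for some nondogmatic $m_1,m_2\in P_s$. Both have the image $\eta(e_s)$, and so $\eta(m)=\eta(m')$. This proves part 3. Part 2 follows from part 3 for $\bar P$, and from Lemma 9 for $P$. □

Recording the mass of the empty set does not help. The mass functions of total mass one, with the empty set included, form an algebra isomorphic to $P^1=\{m\in P:\sum_Am(A)\le1\}$. Let $r\ne\emptyset$, and let $\eta$ be inverting on $P^1$. The valuation $\frac12\delta_{\{0\}}+\frac12\delta_{\{1\}}$ and its square have the marginals $1$ and $\frac12$ to the empty domain. Every scalar $\kappa\in(0,1]$ divides a power of $\frac12$, so (2.1) and (2.3) give $\varepsilon(\eta(\kappa))=\eta(1)$. Hence $m\mapsto\eta(\kappa)^{-1}\otimes\eta(\kappa m)$, with $\kappa$ sufficiently small, is a well-defined inverting extension of $\eta$ to $P$. It is injective if $\eta$ is. So the negative statements for $P$ hold for $P^1$ too.

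### 4.3 An Extension for Few Variables

*Proof of Theorem 2, part 1.* Let $|r|\le2$. Let $R_s$ consist of all nonnegative functions on the nonempty subsets of $\Omega_s$, combined by the rule (4.1).

For $t\subseteq s$ and a nonempty set $C\subseteq\Omega_t$, the *fibre* $\mathcal F_C$ consists of the sets $A$ with $A^{\downarrow t}=C$. It is closed upwards among the subsets of $C\times\Omega_{s-t}$. For $f\in R_s$ and $A\in\mathcal F_C$, define
$$\hat f(A)=\sum_{A\subseteq B\in\mathcal F_C}(-1)^{|B-A|}f(B),\qquad f^{\downarrow t}(C)=\sum_{A\in\mathcal F_C}|\hat f(A)|.$$
If $f=q_m$ for a signed mass function $m$, Möbius inversion gives
$$\hat f(A)=\sum\{m(B):B\cap(C\times\Omega_{s-t})=A\}.\tag{4.4}$$
For $m\ge0$ the absolute values have no effect, and $f^{\downarrow t}=q_{m^{\downarrow t}}$. So $m\mapsto q_m$ is injective and preserves the operations.

Axioms (A1), (A2), (A3) and (A6) are immediate. The first case of Lemma 1 holds because a factor with domain inside $t$ is a nonnegative constant on each fibre. For the second case, write $\psi\in R_Y$ as $q_m$ with $m$ signed. The function $A\mapsto\psi(A^{\downarrow Y})$ is the commonality function of $e_X\otimes m$. By (4.4), its transform on $\mathcal F_C$ equals $m(B)$ at $C\times B$ and vanishes elsewhere. Therefore
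$$(\phi\otimes\psi)^{\downarrow X}(C)=\phi(C)\sum_B|m(B)|=(\phi\otimes\psi^{\downarrow\emptyset})(C)$$
for $\phi\in R_X$. This proves (A5).

Further, $f^{\downarrow t}(C)=0$ exactly if $f$ vanishes on $\mathcal F_C$. The regularity equation is thus solved by taking $\chi=1/f^{\downarrow t}$ wherever this is defined, and $\chi=0$ elsewhere.

For $|r|\le1$, axiom (A4) follows from (A6), and we have a regular extension of $P$. For $|r|\le2$, identify positive multiples, which is compatible with the operations. The only nontrivial case of (A4) has the empty target domain. There only zero and nonzero are now distinguished, and marginalization preserves this distinction. So the quotient is a regular extension of $\bar P$. □

## 5 Conditions for Embeddability

### 5.1 Cancellative Algebras on Two Variables

Let $r=\{X,Y\}$, and let $\Phi$ be cancellative with $\Phi_r\ne\emptyset$. We use the groups of Section 2.3 and put $C=G_\emptyset$.

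We have $G_X\cap G_Y=C$. Indeed, suppose $a_1/a_2=b_1/b_2$ with $a_i\in\Phi_X$ and $b_i\in\Phi_Y$. Marginalizing $a_1\otimes b_2=a_2\otimes b_1$ to $X$ gives $a_1/a_2=b_1^{\downarrow\emptyset}/b_2^{\downarrow\emptyset}$.

For $V\in r$, define the forced marginals on $D_V=G_V\Phi_r$ by
$$\pi_V(a\phi)=a\phi^{\downarrow V}\qquad(a\in G_V,\ \phi\in\Phi_r).$$
This is well defined, as one sees by clearing denominators and applying (A5).

Let $\Gamma$ be the graph whose vertex set is the disjoint union of $G_X$, $G_Y$ and $C$. It has two kinds of edges.

- Each $f\in D_X\cap D_Y$ joins $\pi_X(f)\in G_X$ to $\pi_Y(f)\in G_Y$.
- For $c\in C$ and $\phi\in\Phi_V$, the vertex $c\phi\in G_V$ is joined to $c\phi^{\downarrow\emptyset}\in C$.

The group $C$ acts on $\Gamma$ by multiplication. Consider the following conditions.

(I) *Independence:* If $\phi\in\Phi_r\cap G_XG_Y$, then $\phi\otimes\phi^{\downarrow\emptyset}=\phi^{\downarrow X}\otimes\phi^{\downarrow Y}$.

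(B) *Balance:* If a path in $\Gamma$ joins a vertex $v$ to $cv$, with $c\in C$, then $c=1$.

The second condition says that $\Gamma/C$ is a balanced gain graph in the sense of (Zaslavsky, 1989). The proof of Lemma 7 exhibits an unbalanced cycle of length two.

**Theorem 3** *For a cancellative algebra $\Phi$ on two variables with $\Phi_r\ne\emptyset$, the following are equivalent.*

1. *$\Phi$ has a regular extension $R$ in which every $R_s$ is a group.*
2. *$\Phi$ has an injective, uniform, inverting homomorphism.*
3. *$\Phi$ satisfies (I) and (B).*

*If $\Phi$ is archimedean, these conditions are also equivalent to the existence of any regular extension.*

The extension is built by repeatedly adjoining free generators, in the usual manner of completing a partial algebra. A map is called *$A$-equivariant* if it commutes with multiplication by the elements of a group $A$.

A *stage* consists of an abelian group $H$, subgroups $H_X,H_Y$ with intersection $C$, and the following data for $V=X,Y$:

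- a $C$-equivariant map $\tau_V:H_V\to C$;
- a union $E_V$ of cosets of $H_V$ which contains $H_XH_Y$;
- an $H_V$-equivariant map $\pi_V:E_V\to H_V$.

These data must satisfy
$$\pi_X(ab)=a\,\tau_Y(b),\qquad\pi_Y(ab)=\tau_X(a)\,b\qquad(a\in H_X,\ b\in H_Y),\tag{5.1}$$
$$\tau_X\pi_X(f)=\tau_Y\pi_Y(f)\qquad(f\in E_X\cap E_Y).\tag{5.2}$$
The right sides of (5.1) depend only on $ab$, since $H_X\cap H_Y=C$. On $H_XH_Y$, condition (5.2) follows from (5.1), because both sides equal $\tau_X(a)\tau_Y(b)$.

**Lemma 10** *Every stage extends to one in which $\pi_X$ is total. The same holds for $\pi_Y$.*

*Proof.* Choose representatives $f_j$ of the cosets of $H_X$ outside $E_X$. Let $U$ be the free abelian group on symbols $u_j$. Put
$$H'=H\times U,\qquad H'_X=H_X\times U,\qquad H'_Y=H_Y.$$
For $u\in U$, $f\in E_X$ and $a\in H_X$, define
$$\pi'_X(fu)=\pi_X(f)u,\qquad\pi'_X(af_ju)=au_ju.$$
This is a total $H'_X$-equivariant map.

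Extend $\tau_X$ by setting
$$\tau'_X(au_j)=\tau_Y\pi_Y(af_j)\qquad\text{whenever }a\in H_X\text{ and }af_j\in E_Y.\tag{5.3}$$
This prescription is $C$-equivariant on a $C$-invariant set disjoint from $H_X$. Complete it equivariantly on the remaining cosets of $C$ in $H'_X$. Keep $\tau_Y$ unchanged.

Finally, put $E'_Y=E_Y\cup H'_XH_Y$, and define $\pi'_Y$ on $H'_XH_Y$ by (5.1). The two sets intersect in $H_XH_Y$, where the old and new definitions agree.

Condition (5.1) holds by construction. So (5.2) needs checking only for $f\in E_Y$. If $f\in E_X$, it holds by hypothesis. Otherwise $f=af_j$, and it is (5.3). □

*Proof of Theorem 3.* The first condition clearly implies the second.

Assume the second, and use the maps of Lemma 3. If $\phi=ab$ as in (I), then $\eta(\phi)=A\otimes B$ with $A=\eta_X(a)$ and $B=\eta_Y(b)$. Both sides of (I) have the image $A\otimes B\otimes A^{\downarrow\emptyset}\otimes B^{\downarrow\emptyset}$, and so they are equal.

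For a vertex $v\in G_t$ of $\Gamma$, put $T(v)=\eta_t(v)^{\downarrow\emptyset}$. By Lemma 3 and transitivity, $T$ is constant along edges. It takes its values in one group of $R^*$, and $T(cv)=\eta_\emptyset(c)\otimes T(v)$. Since $\eta_\emptyset$ is injective, (B) follows.

Now assume (I) and (B). By (B), the group $C$ acts freely on the connected components of $\Gamma$. Choose one component in each orbit, including the component of $1\in C$. Assign the value $c$ to the translate by $c$ of each chosen component. This gives a $C$-equivariant map $\tau$ from the vertices to $C$ which is constant along edges and is the identity on $C$. Its restrictions $\tau_V$ to $G_V$ satisfy $\tau_V(\phi)=\phi^{\downarrow\emptyset}$ for $\phi\in\Phi_V$.

Take $H=G$, $H_V=G_V$ and $E_V=D_V\cup G_XG_Y$. Use the forced marginals on $D_V$, and (5.1) on $G_XG_Y$. By equivariance, the agreement of these two definitions needs checking only at elements $\phi\in\Phi_r\cap G_XG_Y$. By (I),
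$$\phi=\phi^{\downarrow X}\cdot(\phi^{\downarrow Y}/\phi^{\downarrow\emptyset}),$$
and $\tau_Y$ sends the second factor to $1$. So (5.1) gives $\pi_X(\phi)=\phi^{\downarrow X}$, as required. The same holds for $Y$. An element of $E_X\cap E_Y$ outside $G_XG_Y$ is an edge of $\Gamma$, so (5.2) holds. We have obtained a stage.

Apply Lemma 10 alternately to $X$ and $Y$, and take the union of the resulting sequence of stages. In the union, both $\pi_X$ and $\pi_Y$ are total. Let $R_\emptyset,R_X,R_Y,R_r$ be labeled copies of its groups $C,H_X,H_Y,H$. Combine by the group operation, and marginalize by $\pi_V$, $\tau_V$ and $\tau_X\pi_X$. Axiom (A4) is (5.2). Axiom (A5) follows from equivariance, (5.1) and Lemma 1. The algebra $R$ contains $\Phi$, which proves the first condition.

The last assertion holds because inverting homomorphisms of archimedean algebras are uniform. □

**Corollary 1** *The algebra of all Gaussian potentials over $r$ has a regular extension if, and only if, $|r|\le2$.*

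*Proof.* For two variables the group $C$ is trivial, so (B) holds. A potential in $Q_X+Q_Y$ has a diagonal concentration matrix, so (I) holds. The algebras on fewer variables are subalgebras of this one. For $|r|\ge3$, apply Theorem 1. □

### 5.2 No Finite Axiomatization

In the earlier sections, each obstruction compared just two quotients. In general, arbitrarily long cycles have to be considered.

We regard valuation algebras over $r$ as first-order structures. They have one predicate for each domain, the binary operation $\otimes$, and the unary operations $\phi\mapsto\phi^{\downarrow t\cap d(\phi)}$.

**Theorem 4** *For each $n\ge2$, there is a cancellative valuation algebra on two variables which has no injective inverting homomorphism, although each of its subalgebras generated by fewer than $2n$ elements has a regular extension.*

*Consequently, for $|r|\ge2$, no finite set of first-order sentences characterizes the existence of a regular extension, even among cancellative algebras.*

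*Proof.* **Construction.** Take commuting letters $a$, $b$, $v_i$ and $f_i$, with indices modulo $2n$. We think of $f_i$ as the edge joining $v_i$ and $v_{i+1}$. Denote its endpoint of even index by $x_i$, and the other endpoint by $y_i$.

The $X$-letters are $a$ and the $v_i$ with $i$ even. The $Y$-letters are $b$ and the $v_i$ with $i$ odd. Let $\alpha$, $\beta$ and $\omega$ range over the monomials, with nonnegative exponents, in the $X$-letters, the $Y$-letters and the $f_i$, respectively. All maps below are extended to signed monomials as odd functions.

Put $\tau_X(\alpha)=1$. Put $\tau_Y(b^2)=-1$, and $\tau_Y(\beta)=1$ for every other $\beta$. Define
$$\pi_X(\alpha\beta\omega)=\alpha\,m_X(\beta\omega),\qquad\pi_Y(\alpha\beta\omega)=\beta\,m_Y(\alpha\omega),$$
where
$$m_X(\beta\omega)=\begin{cases}\tau_Y(\beta)&\text{if }\omega=1,\\-x_0&\text{if }\beta\omega=f_0,\\x_i&\text{if }\beta\omega=f_i,\ i\ne0,\\a^2&\text{otherwise,}\end{cases}\qquad m_Y(\alpha\omega)=\begin{cases}1&\text{if }\omega=1,\\y_i&\text{if }\alpha\omega=f_i,\\b^2&\text{if }\omega=f_0,\ \alpha\ne1,\\b^3&\text{otherwise.}\end{cases}$$

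The value $\tau_X\pi_X(\alpha\beta\omega)$ is $-1$ exactly if $(\beta,\omega)=(b^2,1)$ or $(\beta,\omega)=(1,f_0)$. The value $\tau_Y\pi_Y(\alpha\beta\omega)$ is $-1$ in the same cases, except that the second also requires $\alpha\ne1$. Hence
$$\tau_X\pi_X=\tau_Y\pi_Y\quad\text{on all signed monomials except }\pm f_0.\tag{5.4}$$

Let $\Phi_\emptyset=\{\pm1\}$. Let $\Phi_V$ consist of the signed monomials of degree at least two in the $V$-letters. Let $\Phi_{XY}$ consist of the signed monomials whose images under $\pi_X$ and $\pi_Y$ both have degree at least two. These four sets are kept apart by their labels. Combination is multiplication, and marginalization is given by $\pi_V$, $\tau_V$ and $\tau_X\pi_X$.

The function $\min(2,\deg m_V)$ does not decrease when its argument is multiplied by a monomial. So $\Phi_{XY}$ is closed under multiplication by all signed monomials. It contains $\Phi_X\Phi_Y$, and it contains none of the $\pm f_i$. By (5.4) and Lemma 1, $\Phi$ is a valuation algebra. It is clearly cancellative.

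**No injective inverting homomorphism.** Let $\eta$ be inverting. The monomials $a^2f_i$ and $b^2f_i$ belong to $\Phi_{XY}$. Put
$$A=\eta(a^2),\quad B=\eta(b^2),\quad\phi_i=\eta(a^2f_i),\quad\psi_i=\eta(b^2f_i).$$
Then $B\otimes\phi_i=A\otimes\psi_i$. Moreover, $\psi_i^{\downarrow X}=A$, and $\phi_i^{\downarrow Y}$ is $\eta(b^2)$ or $\eta(b^3)$. The last two elements lie in the same group, since $(b^2)^3=(b^3)^2$. By (2.2), $\varepsilon(A)$ fixes $\psi_i$ and $\varepsilon(B)$ fixes $\phi_i$. We may therefore put
$$\rho_i=A^{-1}\otimes\phi_i=B^{-1}\otimes\psi_i.$$

Let $T_j=(A^{-1}\otimes\eta(a^2v_j))^{\downarrow\emptyset}$ for even $j$, and $T_j=(B^{-1}\otimes\eta(b^2v_j))^{\downarrow\emptyset}$ for odd $j$. Computing $\rho_i^{\downarrow\emptyset}$ through $X$ and through $Y$ gives
$$T_i=T_{i+1}\quad(i\ne0),\qquad\eta(-1)\otimes T_0=T_1.$$
So all the $T_j$ equal $\rho_1^{\downarrow\emptyset}$, and $\eta(-1)$ fixes this element. By Lemma 2, it fixes $\rho_1$. It then also fixes $A\otimes A\otimes\rho_1=\eta(a^4f_1)$. Hence $\eta(-a^4f_1)=\eta(a^4f_1)$.

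**Small subalgebras.** Let $\Psi$ be generated by fewer than $2n$ elements together with $a^2b^2$. The $\omega$-part of an element of $\Psi$ is a product of $\omega$-parts of generators. So there is a $j\in\{0,\dots,2n-1\}$ such that no element of $\Psi$ has the $\omega$-part $f_j$. We verify (I) and (B) for $\Psi$. Its groups of quotients consist of signed monomials with integer exponents.

An element of $\Psi_{XY}\cap G_XG_Y$ has the form $\pm\alpha\beta$. Both sides of (I) then equal $\alpha\beta\,\tau_Y(\beta)$.

Now let $f\in D_X\cap D_Y$ be an edge of the first kind. Membership in $D_X$ makes the exponents of the $Y$-letters and of the $f_i$ nonnegative. Membership in $D_Y$ does the same for the $X$-letters. So $f=\pm\alpha\beta\omega$ with $\omega\ne f_j$, and the endpoints of $f$ are given by the formulas above.

Only edges of the form $\pm f_i$ can have an endpoint $\pm v_k$. Indeed, if $\pi_X(f)=\pm v_k$, the only other possibility is $f=\pm v_k\beta$. Since $f\in D_Y$, some $\pm v_k\beta'$ would then belong to $\Psi_{XY}$. This is impossible, because its image under $\pi_X$ has degree one. The argument for $\pi_Y$ is the same. Edges of the second kind have no endpoint of degree one.

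Label the vertices with nonnegative exponents by their values under $\tau_X$ or $\tau_Y$, and label the vertices in $C$ by themselves. All other vertices are isolated. Now reverse the labels at $\pm v_1,\dots,\pm v_j$, with no change if $j=0$. The two endpoints of $\pm f_i$ then have equal labels for every $i\ne j$, and the edges $\pm f_j$ are absent. The endpoints of every other edge have equal labels by (5.4) or by the definition of the marginals. Since $v$ and $-v$ have opposite labels, (B) holds. By Theorem 3, $\Psi$ has a regular extension, and so does each of its subalgebras.

**Axiomatization.** We may regard these algebras as algebras over any $r\supseteq\{X,Y\}$, with no valuations on the other domains. The cancellative valuation algebras are finitely axiomatizable. Suppose that those having a regular extension were finitely axiomatizable too. They are closed under subalgebras. By the Łoś–Tarski theorem, a first-order sentence preserved under substructures is equivalent to a universal sentence (Hodges, 1993). So the class would be defined by one universal sentence, say with $k$ quantified variables.

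For $2n>k$, this sentence holds in every subalgebra of $\Phi$ generated by at most $k$ elements. It therefore holds in $\Phi$, which has no regular extension. This is a contradiction. □

## 6 Conclusion

For Gaussian potentials and belief functions on three or more variables, the partial marginalization of quotients cannot be completed within any separative algebra. One may supply the missing marginals by admitting infinite values or signed masses, but the resulting algebra then ceases to be separative. So the separate treatment of regular and separative algebras in the theory of local computation cannot be removed by an embedding.

The diagonally dominant Gaussian potentials are an exception. They have a regular extension, and from three variables on they form a maximal subalgebra with this property.

Our exact criterion concerns cancellative algebras on two variables. We do not give a criterion for arbitrary valuation algebras. By Theorem 4, any first-order criterion must consist of infinitely many conditions.
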